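\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dt}{\widetilde{D}}
\newcommand{\Dh}{\widehat{D}}
\newcommand{\Wh}{\widehat{W}}
\newcommand{\Div}{\mathrm{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pmw}{\textsf{PMW\textsuperscript{Pub}}}
\newcommand{\chain}{\textsf{Chain\textsuperscript{Pub}}}
\newcommand{\greedy}{\textsf{Greedy\textsuperscript{Pub}}}
\newcommand{\meas}{\mathsf{Measure}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\avg}{avg}

\title{The Value of Related Public Data for Private Query Release:\\
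Nearly Tight Mean Squared Error for Every Workload\\ under Concentrated Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Public records from a related population can make private query release more accurate. We determine how much more, up to logarithmic factors, for every finite workload of linear queries. We measure root-mean-squared error under $\frac12\eps^2$-concentrated differential privacy, with $n$ private and $m$ public i.i.d.\ records and $2/n\le\eps\le1$. The private density is at most $R\ge2$ times the public one.

We give a geometric formula for the minimax error that is tight up to powers of $\log(2\eps n)$. The gap does not depend on the domain size, the number of queries, $m$ or $R$. For $m\ge2R$ we also determine, within a factor $O(\log^2(n+m))$, the minimax error of algorithms that only reweight the public records, and we attain it in polynomial time without enumerating the domain. Reweighting is nearly optimal for every workload once $m\ge R\eps n$. Below this threshold it can be polynomially suboptimal. However, if one-way functions exist, then on a digitally signed version of the workload no efficient synthetic data generator beats reweighting by more than logarithmic factors.
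\end{abstract}

\section{Introduction}

An agency that publishes statistics under differential privacy \cite{DMNS} often holds data that needs no protection, such as an earlier release or a survey of another region. Liu, Vietri, Steinke, Ullman and Wu \cite{LVSUW} showed how to use such data for \emph{private query release} when its distribution differs from the private one. Their algorithm, \pmw, privately reweights the public records. Its error is a privacy term plus the \emph{best mixture error} of the public support, which they bound through the R\'enyi divergence between the two distributions.

These are worst-case upper bounds, and they leave the agency's basic questions open. How accurate can its own workload be made with $m$ public records? What does the distribution shift cost? Is reweighting the right way to use the records, or would it help to generate new ones, as Liu et al.\ suggest in their conclusion?

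We answer these questions for root-mean-squared error under concentrated differential privacy (CDP), the privacy notion of \cite{LVSUW}. Identify each record with its vector of query answers. Let $r(N,h)$ be the least distance within which $e^h$ translates of one subspace of dimension below $N$ approximate every record. Put $s=\eps n$, and let $R$ bound the ratio of the private density to the public one. The two quantities that matter are
\begin{align}
\Phi&=\max_{1\le N\le N^*}\frac{\sqrt N}{s}\,r\Big(N,\frac{N^2}{s^2}\Big),
& N^*&=\min\Big\{s^2,\ \frac{s^2R}{m}+s\sqrt{\log(eR)}\Big\},\label{eq:phi}\\
\Psi&=\max_{1\le N\le t}\frac{\sqrt N}{t}\,r(N,0),
& t&=\min\Big\{s,\ \frac mR\Big\}.\label{eq:psi}
\end{align}
Here $N$ is an integer, and $N^*=s^2$ if $m=0$. Each $N$ in \eqref{eq:phi} indexes one obstacle to privacy. Public data removes the obstacles above $N^*$ and leaves the others intact.

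\paragraph{Our Contributions}
The following hold for every finite workload under $\frac12\eps^2$-CDP, when $\eps\le1$, $s\ge2$ and $R\ge2$.
\begin{enumerate}
\item The minimax root-mean-squared error is $\Phi$, up to powers of $\log(2s)$ (Theorem~\ref{thm:main}). One algorithm, \chain, attains this for all $R$ at once. It is not computationally efficient.
\item For $m\ge2R$, the minimax error of reweighting is $\Psi$, up to a factor $O(\log^2(n+m))$ (Theorem~\ref{thm:rew}). Given $R$ and the diameter of the workload, \greedy\ attains it in time polynomial in $n$, $m$ and the number of queries. If $m\ge R\eps n$, it is within the same factor of the best private algorithm of any kind.
\item Assuming one-way functions, the lower bound for reweighting applies to all efficient synthetic data generators on a signed version of the workload, which has the same geometry (Proposition~\ref{prop:hard}).
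\item For marginals of fixed order, the best of \pmw, \textsf{MWEM} and Gaussian noise is optimal up to logarithmic factors, also in max error. For another workload, the optimum is polynomially better than both reweighting the public data and ignoring it (Section~\ref{sec:eval}).
\end{enumerate}

\subsection{Related Work}

Bassily et al.\ \cite{BCMNUW} study query release when the public and private distributions coincide. They give upper bounds for VC classes. For one-way marginals they show that public data is of little use until it nearly suffices alone. Setlur, Thaker and Ullman \cite{STU} prove similar all-or-nothing results for Gaussian mean estimation and regression under shift. These lower bounds each concern one problem. Formula \eqref{eq:phi} covers every workload, and it shows that smooth tradeoffs also occur.

Without public data, Nikolov, Talwar and Zhang \cite{NTZ} and Nikolov \cite{Nik} approximate the optimal mean squared error of every workload up to factors polynomial in $\log|\cX|$, where $\cX$ is the domain. Nikolov, Tang and Ullman \cite{NTU} give online counterparts. Such factors are too coarse for our question, since a power of $\log|\cX|$ is what public data saves. B{\l}asiok, Bun, Nikolov and Steinke \cite{BBNS} avoid these factors under CDP, but lose about $1/\alpha$ in sample size at error $\alpha$.

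Our algorithms use the projection mechanism of \cite{NTZ}, the chaining idea of \cite{BBNS} and the importance weights of \cite{LVSUW}. The greedy subspaces and their determinant analysis come from reduced basis methods \cite{BCDDPW,DPW}. Our lower bound follows the pattern of Bun, Ullman and Vadhan \cite{BUV}, who combine many small hard instances through reconstruction \cite{DN}. It bounds information by group privacy, as in \cite{BS}. To find such instances inside an arbitrary workload we use Pisier's $K$-convexity argument \cite{Pis} and Talagrand's transport inequality \cite{Tal}. The signature construction is due to Dwork et al.\ \cite{DNRRV}.

\section{Preliminaries}

A workload consists of $k$ real functions $q_1,\dots,q_k$ on a finite domain. We identify a record $x$ with the vector $k^{-1/2}(q_1(x),\dots,q_k(x))$, so the workload is a finite set $\cX\subset\mathbb R^k$. The true answers on a dataset $D$ are its mean $\avg(D)$, and root-mean-squared error is Euclidean distance $|\cdot|$. A synthetic dataset is a distribution on $\cX$, and it answers with its mean. We write $f(D)$ and $f(\mu)$ for the average of a function $f$ over a dataset or a distribution.

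The private dataset $\Dt\sim\mu^n$ and the public dataset $\Dh\sim\nu^m$ are independent.

\begin{definition}[Error and shift]
The error of an algorithm $\mathcal M$ on $(\mu,\nu)$ is $(\E|\mathcal M(\Dt,\Dh)-\avg(\Dt)|^2)^{1/2}$. For $a\in\{2,\infty\}$, let $\mathcal P_a(R)$ be the set of pairs with R\'enyi divergence $\Div_a(\mu\|\nu)\le\log R$. Thus $\mathcal P_\infty(R)$ requires $\mu\le R\nu$, and the larger class $\mathcal P_2(R)$ requires $\sum_x\mu(x)^2/\nu(x)\le R$.
\end{definition}

\begin{definition}[Concentrated DP \cite{BS}]
$\mathcal M$ is $\frac12\eps^2$-CDP if $\Div_a(\mathcal M(D,\Dh)\|\mathcal M(D',\Dh))\le\frac12\eps^2a$ for every $a>1$, every $\Dh$, and all $D,D'\in\cX^n$ that differ in one record.
\end{definition}

\begin{definition}[Width]
An $(N,h)$-\emph{cover} is a subspace $V$ with $\dim V<N$ together with a set $T\subset\mathbb R^k$ of at most $e^h$ centers. Its radius is $\max_{x\in\cX}\dist(x,T+V)$. The width $r(N,h)$ is the least radius of an $(N,h)$-cover.
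\end{definition}

The width is nonincreasing in both arguments, and $\diam\cX\le2r(1,0)$. Throughout, $0<\eps\le1$ and $s=\eps n\ge2$. We put
\[
\ell=\log(2s),\qquad L=\log(n+m),\qquad \kappa=\log(eR).
\]
The letters $c,C$ denote positive absolute constants, and $\lesssim$ and $\asymp$ hide such constants. The vector $g$ is always a standard Gaussian.

\section{Public Data Assisted Chaining}

We recall \pmw\ and then describe our two algorithms.

\subsection{\pmw}

\pmw\ runs \textsf{MWEM} \cite{HLM} on the public support. For $[0,1]$-valued queries and pairs in $\mathcal P_\infty(R)$, the bounds of \cite{LVSUW} give max error
\begin{equation}\label{eq:pmw}
\sqrt{R/m}+(\log m)^{1/4}/\sqrt s,
\end{equation}
up to powers of $\log(nk)$. Both terms scale with the size of the vectors being reweighted. Our algorithms therefore first measure the part of each record that is cheap to release. They use the public records for the small residual.

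Both use one subroutine. Let $|f(x)|\le b$ on $\cX$, and let $K$ be closed and convex. Then $\meas(f,b,K)$ returns the point of $K$ nearest to
\[
f(\Dt)+\sigma g,\qquad\text{where }\sigma=\frac{2b}{n\eps_0},\quad \eps_0=\frac{\eps}{\sqrt{3J}},
\]
and $J$ is the number of levels in the calling algorithm.

\subsection{\chain}

\noindent\textbf{Algorithm 1.} \emph{Input:} $\Dt$, $\Dh$, $\eps$ and $\cX$.
\begin{enumerate}
\item \textbf{Decompose.} Let $J=\lceil\log_2s^2\rceil$ and $h_j=4^j/s^2$. For $0\le j\le J$, take a $(2^j,h_j)$-cover $(V_j,T_j)$ of radius $\rho_j=r(2^j,h_j)$. Let $w_j(x)$ be $x$ minus a nearest point of $T_j+V_j$, and let $f_j=w_{j-1}-w_j$. Here $V_0=\{0\}$ and $T_0$ is a single point $z_0$, so
\[
x=z_0+f_1(x)+\dots+f_j(x)+w_j(x).
\]
\item \textbf{Measure.} For $1\le j\le J$, let $U_j=V_{j-1}+V_j$, and let $A_j$ be the projection of $f_j(\cX)$ onto $U_j^\perp$. Set $a_j=\meas(f_j,2\rho_{j-1},U_j+\conv A_j)$.
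\item \textbf{Reweight.} For $1\le j\le J$, let $K_j$ be the convex hull of $0$ and the values of $w_j$ on the first $m_j=\min\{m,\lceil se^{h_j}\rceil\}$ public records. Set
\[
z_j=z_0+a_1+\dots+a_j+\meas(w_j,\rho_j,K_j).
\]
\item \textbf{Select.} Add Gaussian noise of standard deviation $2\rho_0/(n\eps_0)$ to $|z_j-\avg(\Dt)|$ for $1\le j\le J$, and pick the $j$ with the least noisy value. Output a distribution on $\cX$ whose mean is nearest to $z_j$.
\end{enumerate}
The last step removes the need to know $R$. It resembles the private test of a public support proposed in \cite{LVSUW}.

\subsection{\greedy}

The second algorithm finds its subspaces in the public data. Some private records will lie far from these subspaces. We group them by the level at which this first happens, and fit each group with fresh public records.

\medskip
\noindent\textbf{Algorithm 2.} \emph{Input:} $\Dt$, $\Dh$, $\eps$, $R$ and $\rho_0=\diam\cX$.
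\begin{enumerate}
\item \textbf{Build flats.} Let $J=\lfloor\log_2t\rfloor$. Split $\Dh$ into $\Dh_1$, of size $\lceil m/2\rceil$, and $\Dh_2$. Let $z_0$ be the first record of $\Dh_1$, and let $z_{i+1}$ be a record of $\Dh_1$ farthest from the affine hull of $z_0,\dots,z_i$. Put $F_0=\{z_0\}$. For $1\le j\le J$, let $F_j$ be the affine hull of $z_0,\dots,z_{2^j}$, and let $\rho_j=\dist(z_{2^j+1},F_j)$. Write $P_j$ for the projection onto $F_j$.
\item \textbf{Decompose.} Let $j(x)$ be the largest $j\le J$ such that $\dist(x,F_i)\le\rho_i$ for all $i\le j$. Put
\[
f_j(x)=(P_jx-P_{j-1}x)\mathbf 1[j(x)\ge j],\qquad w_j(x)=(x-P_jx)\mathbf 1[j(x)=j].
\]
Then $x=z_0+\sum_{j=1}^Jf_j(x)+\sum_{j=0}^Jw_j(x)$.
\item \textbf{Measure.} Let $p_j=\min\{1,32\cdot2^jL/t\}$ and $K_j=p_j\conv(\{0\}\cup\{w_j(x):x\in\Dh_2\})$. Set
\[
z=z_0+\sum_{j=1}^J\meas(f_j,\rho_{j-1},F_j-z_0)+\sum_{j=0}^J\meas(w_j,\rho_j,K_j).
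\]
\item \textbf{Output} a distribution on $\Dh$ whose mean is nearest to $z$.
\end{enumerate}
Every step is linear algebra or a convex quadratic program of size polynomial in $n$, $m$ and $k$. As usual, we assume exact arithmetic and Gaussian sampling.

\section{Theoretical Analysis}

In our metric, the best mixture error of \cite{LVSUW} is $\dist(\avg(\Dt),\conv\Dh)$. We begin with two bounds of this kind. The first applies importance weighting to residuals.

\begin{lemma}\label{lem:mix}
Let $w:\cX\to\mathbb R^k$ satisfy $|w|\le b$ and vanish outside a set $E$ with $\mu(E)\le p\le1$. Let $K=p\conv(\{0\}\cup\{w(x):x\in\Dh\})$. Suppose that $(\mu,\nu)\in\mathcal P_\infty(R)$, or that $p=1$ and $(\mu,\nu)\in\mathcal P_2(R)$. Then
\[
\E\dist(w(\Dt),K)^2\lesssim b^2p\,(1/n+R/m).
\]
\end{lemma}
\begin{proof}
Let $\omega=\mu/\nu$. In both cases $\E_\nu[\omega^2\mathbf 1_E]\le Rp$. Let $u$ and $\theta$ be the averages of $\omega w$ and $\omega\mathbf 1_E$ over $\Dh$. The point $u\min\{1,p/\theta\}$ lies in $K$, and its distance from $u$ is at most $b(\theta-p)_+\le b|\theta-\mu(E)|$. Now use $\E(\theta-\mu(E))^2\le Rp/m$, $\E|u-w(\mu)|^2\le b^2Rp/m$ and $\E|w(\Dt)-w(\mu)|^2\le b^2p/n$.
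\end{proof}

The second shows that optimal weights can do far better than importance weights.

\begin{proposition}\label{prop:mix}
If $(\mu,\nu)\in\mathcal P_\infty(R)$ and $t\ge2$, then $\E\dist(\avg(\Dt),\conv\Dh)^2\lesssim L^4\Psi^2$.
\end{proposition}
\begin{proof}
This is a double-sampling argument at several margins. Put $\Gamma=t\Psi$, so that $\diam\cX\le2\Gamma$. Keep each public record $x$ with probability $\mu(x)/(R\nu(x))$. The kept records are i.i.d.\ from $\mu$. Except with probability $e^{-t/8}$, there are at least $t'=\lceil t/2\rceil$ of them. Shuffle $t'$ of them together with $\Dt$ to form a pool $P$ of size at most $2n$. Given $P$, the public positions are a uniformly random subset of size $t'$.

Fix a power of two $N\le t$, and let $\gamma_N=\Gamma/N$. We claim that there is a set $\mathcal U_N$ of size $e^{CNL}$, depending only on $P$, such that every $|u|\le1$ has a $u'\in\mathcal U_N$ with
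\begin{equation}\label{eq:net}
|\ip{u-u'}{x-x'}|\le\gamma_N\qquad\text{for all }x,x'\in P.
\end{equation}
Take an optimal $(N,0)$-cover with subspace $V$. Its residuals satisfy $w(x)\perp V$ and $|w(x)|\le\Gamma/\sqrt N$. Approximate the component of $u$ in $V$ to Euclidean distance $1/(4N)$, using $(12N)^N$ points. Approximate the other component to distance $\gamma_N/4$ in the seminorm $\max_{x\in P}|\ip{\cdot}{w(x)}|$. By the dual Sudakov inequality (Appendix~\ref{app:tools}), this takes $e^{CN\log(4n)}$ points. The claim follows.

Let $a_N=C'NL/t$. For fixed $u'$, the top $a_N$ fraction of $P$ in the order of $\ip{u'}{\cdot}$ contains no public record with probability at most $e^{-a_Nt'}$. Take $C'$ large and apply a union bound. Except with probability $t^{-2}$, for all $N$ and $u'\in\mathcal U_N$, at most $a_N|P|$ records lie strictly above all public ones.

On this event fix $|u|\le1$, and call $\ip ux-\max_{x'\in\Dh}\ip u{x'}$ the excess of $x$. It is at most $2\gamma_1$. By \eqref{eq:net}, at most a $2a_N$ fraction of $\Dt$ has excess above $\gamma_N$. So the average excess is at most
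\[
2\Gamma/t+\sum_N4\gamma_Na_N\lesssim L^2\Psi.
\]
The supremum of the average excess over $u$ is the distance in question. The failure events add at most $(e^{-t/8}+t^{-2})4\Gamma^2\lesssim\Psi^2$ to its mean square.
\end{proof}

We now state the main results. Their proofs are in the appendix.

\begin{theorem}[All algorithms]\label{thm:main}
Let $\cX$ be any finite workload, and let $\eps\le1$, $s\ge2$, $m\ge0$ and $R\ge1$.
\begin{enumerate}
\item[(i)] \chain\ has error at most $C\ell^{3/2}\Phi$ on every pair in $\mathcal P_2(R)$.
\item[(ii)] Suppose that $R\ge2$ or $m\le s$. Then every $\frac12\eps^2$-CDP algorithm with outputs in $\mathbb R^k$ has error at least $c\,\Phi/\ell^2$ on some pair in $\mathcal P_\infty(R)$.
\end{enumerate}
\end{theorem}

Multiplying $N^*$ by $K\ge1$ multiplies $\Phi$ by at most $\sqrt{2K}$. So, up to powers of $\ell$, the theorem has three consequences for every workload when $R\ge2$. A shift of $R$ acts like dividing $m$ by $R$, up to a further factor $O(\kappa^{1/4})$. Shifts bounded in $\Div_2$ and in $\Div_\infty$ cost the same. Public records beyond the first $R\eps n$ bring no further gain.

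The main difficulty is part (ii). The private population consists of many small groups of identical records, each too rare to be seen reliably in the public sample. The groups must be independent, so that privacy limits the total information released about them. Yet an estimate of their \emph{sum} must reveal much about each one. We obtain both properties by choosing the groups one at a time so that all of them correlate with a single Gaussian vector.

\begin{theorem}[Reweighting]\label{thm:rew}
Let $\cX$ be any finite workload, and let $\eps\le1$, $R\ge2$ and $t\ge2$.
\begin{enumerate}
\item[(i)] \greedy\ has error at most $CL^2\Psi$ on every pair in $\mathcal P_\infty(R)$.
\item[(ii)] Fix $x_0\in\cX$. Every $\frac12\eps^2$-CDP algorithm that outputs a distribution on $\Dh\cup\{x_0\}$ has error at least $c\Psi$ on some pair in $\mathcal P_\infty(R)$. If $m\ge Rs$, this holds for every $\frac12\eps^2$-CDP algorithm.
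\end{enumerate}
\end{theorem}

Thus leaving the public support gains a factor $\Psi/\Phi$, up to logarithms. In general this gain cannot be realized efficiently. Fix a signature scheme with security parameter $\tau$ and a verification key. The \emph{signed version} of $\cX$ has records $(x,u,\varsigma)$ with $u\in\{0,1\}^\tau$. Such a record answers the queries as $x$ does if $\varsigma$ is a valid signature of $(x,u)$, and as $x_0$ does otherwise. The set of answer vectors is unchanged, and so are $\Phi$ and $\Psi$.

\begin{proposition}[Efficient generators]\label{prop:hard}
Assume that one-way functions secure against polynomial-size circuits exist. Then there is a signature scheme with the following property. Take any sequence of workloads and parameters as in Theorem~\ref{thm:rew}, with $n$, $m$ and the record length polynomial in $\tau$. Take any polynomial-size generator that receives the verification key, is $\frac12\eps^2$-CDP for each key, and outputs a weighted list of records. For all large $\tau$, there are a key and a pair in $\mathcal P_\infty(R)$ on the signed workload for which its error is at least $c\Psi$.
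\end{proposition}

\subsection{Privacy Analysis}

\begin{theorem}
\chain\ and \greedy\ satisfy $\frac12\eps^2$-CDP, with no assumption on the data or the shift.
\end{theorem}
\begin{proof}
Fix $\Dh$. Each algorithm accesses $\Dt$ through at most $3J$ Gaussian measurements. In each one, the standard deviation of the noise is at least the Euclidean sensitivity divided by $\eps_0$. Each is therefore $\frac12\eps_0^2$-CDP, and adaptive composition gives the claim \cite{BS}.
\end{proof}

\section{Evaluation on Specific Workloads}\label{sec:eval}

We evaluate the formulas on three workloads, for pairs in $\mathcal P_\infty(R)$ with $R\ge2$. The widths for the last two are computed in Appendix~\ref{app:widths}.

\textbf{Thresholds.} Consider the $k$ threshold queries on $\{1,\dots,k\}$. Vectors that are constant on blocks of nearly equal length give $r(N,0)\lesssim N^{-1/2}$, so $\Psi\lesssim1/t$. For $t\ge2$, \greedy\ therefore has error $O(L^2(R/m+1/s))$. This is roughly the square of \eqref{eq:pmw}.

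\textbf{Marginals.} For all $w$-way marginals on $\{0,1\}^d$, with $w$ fixed and $d$ large,
\[
\Phi\asymp_w\min\Big\{1,\ \frac{d^{w/2}}s,\ \frac{d^{1/4}}{\sqrt s},\ \sqrt{\frac Rm}+\frac{\kappa^{1/4}}{\sqrt s}\Big\}.
\]
Up to powers of $\log(nd)$, the last three terms bound the max errors of Gaussian noise, \textsf{MWEM}, and \pmw\ run on at most $\lceil Rs\rceil$ public records. Max error is at least root-mean-squared error. So by Theorem~\ref{thm:main}(ii), the best of these three methods is optimal in both metrics, up to such factors.

\textbf{Weighted regional marginals.} Let $d=s$ be a large integer and $R=2$. A record has a region $i\le3s$ and attributes $z\in\{\pm1\}^d$. We release one-way marginals by region, with decaying weights, so that the answer vector is $i^{-1/4}e_i\otimes z/\sqrt d$. With no public data, $\Phi\asymp s^{-3/8}$. For $\sqrt s\le m\le s$,
\[
\Phi\asymp(sm)^{-1/4}\qquad\text{and}\qquad\Psi\asymp m^{-1/2}.
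\]
At $m=s^{3/4}$, ignoring the public data and reweighting it both give error $s^{-3/8}$, while the optimum is $s^{-7/16}$, all up to logarithms.

\section{Conclusion and Discussion}

For root-mean-squared error under CDP, one family of widths determines the value of related public data up to logarithmic factors. Reweighting is nearly optimal for every workload when $m\ge R\eps n$. With fewer public records, generating new support can help polynomially, although on signed workloads no efficient generator obtains this gain if one-way functions exist.

We have not characterized max error for general workloads, and Theorem~\ref{thm:main}(ii) uses the group privacy of CDP, so it does not cover approximate differential privacy. Both extensions remain open here. It would also be useful to find natural workloads for which the covers in \chain\ have short descriptions and can be searched efficiently.

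\appendix
\section{Appendix}

\subsection{Standard tools}\label{app:tools}

\begin{itemize}
\item \emph{Group privacy} \cite{BS}. Changing $b$ private records changes the output law of a $\frac12\eps^2$-CDP algorithm by at most $\frac12\eps^2b^2$ in KL divergence.
\item \emph{Gaussian maxima} \cite{LT}. For $M$ vectors $a$ of norm at most $b$, $\E\max_a\ip ga\le b\sqrt{2\log M}$. If they are pairwise at least $\delta$ apart, then $\E\max_a\ip ga\ge c\delta\sqrt{\log M}$ (Sudakov). For any seminorm, the Euclidean unit ball is covered by $\exp(C(\E\|g\|/\gamma)^2)$ seminorm balls of radius $\gamma$ (dual Sudakov).
\item \emph{Transport} \cite{Tal}. A vector $Y$ whose law has KL divergence $K$ from the standard Gaussian can be coupled with $g$ so that $\E|Y-g|^2\le2K$. In particular $|\E Y|^2\le2K$. Applying this to the law of $g$ given any random vector $W$ yields
\begin{equation}\label{eq:info}
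\E\ip gW\le\sqrt{2I(g;W)\,\E|W|^2},
\end{equation}
where $I$ is mutual information.
\item \emph{Testing} \cite{Tsy}. Any test between two equally likely laws at KL divergence $K$ errs with probability at least $e^{-K}/4$.
\item \emph{Hanson--Wright} \cite{RV}. If $v\in[-2,2]^d$ has independent centered entries and $A$ has operator norm at most $1$, then $\Pr[|Av|^2\le\E|Av|^2-d/2]\le2e^{-cd}$.
\end{itemize}

\subsection{Proofs of the upper bounds}

\begin{lemma}[Projection; cf.\ \cite{NTZ}]\label{lem:proj}
Let $K=U+\conv A$, where $U$ is a subspace and $A\subset U^\perp$ is a finite set of vectors of norm at most $b'$. For fixed $y$, the projection $\hat y$ of $y+\sigma g$ onto $K$ satisfies
\[
\E|\hat y-y|^2\le2\dist(y,K)^2+2\sigma^2\dim U+2\sigma b'\sqrt{2\log|A|}.
\]
\end{lemma}
\begin{proof}
Let $y^*$ be the projection of $y$. Convex projection satisfies $|\hat y-y^*|^2\le\ip{\hat y-y^*}{\sigma g}$. Here $\E\ip{y^*}g=0$. The component of $\hat y$ in $U$ contributes $\sigma^2\dim U$ in expectation, and its component in $\conv A$ contributes at most $\sigma b'\sqrt{2\log|A|}$.
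\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $j$ be least with $2^j\ge N^*$. Since $2\le N^*\le s^2$, we have $1\le j\le J$. For $1\le i\le j$ we have $2^{i-1}<N^*$, so
\begin{equation}\label{eq:rho}
2^i\rho_i^2\le2^i\rho_{i-1}^2\le2s^2\Phi^2.
\end{equation}

Consider $a_i$ for $i\le j$. Its target $f_i(\Dt)$ lies in $U_i+\conv A_i$. Modulo $U_i$, each value of $f_i$ is a difference of two centers, so $|A_i|\le e^{2h_i}$. Also $\dim U_i\le2^{i+1}$, $\sqrt{h_i}=2^i/s$ and $\sigma\lesssim\sqrt\ell\,\rho_{i-1}/s$. Lemma~\ref{lem:proj} and \eqref{eq:rho} give
\[
\E|a_i-f_i(\Dt)|^2\lesssim\ell\,2^i\rho_{i-1}^2/s^2\lesssim\ell\Phi^2.
\]

Next consider the estimate of $w_j(\Dt)$. If $N^*=s^2$, its error is at most $2\rho_j\lesssim\Phi$ by \eqref{eq:rho}. Otherwise $2^j\ge s^2R/m+s\sqrt\kappa$. Then $h_j\ge\kappa\ge1$, and therefore
\[
\frac1n+\frac R{m_j}\le\frac2s+\frac Rm\lesssim\frac{2^j}{s^2},\qquad\log(m_j+1)\lesssim\ell h_j.
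\]
By Lemma~\ref{lem:mix} with $p=1$ and Lemma~\ref{lem:proj}, the mean squared error is $O(\ell\,2^j\rho_j^2/s^2)=O(\ell\Phi^2)$.

Adding these $O(\ell)$ terms gives $(\E|z_j-\avg(\Dt)|^2)^{1/2}\lesssim\ell^{3/2}\Phi$. Selection adds at most twice the largest absolute noise value. Its root mean square is $O(\ell\rho_0/s)=O(\ell\Phi)$. The final projection onto $\conv\cX$ cannot increase the error.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rew}(i)]
Put $\Gamma=t\Psi$.

\emph{Radii.} We show by induction that $\rho_j\le12\Gamma2^{-j/2}$. For $j\le1$ this follows from $\diam\cX\le2\Gamma$. For $j\ge2$ let $N=2^{j-2}$, and consider the $2N$ vectors $z_i-P_{j-1}z_i$ with $2N<i\le4N$. Their norms are at most $\rho_{j-1}$, and their Gram--Schmidt lengths are at least $\rho_j$. They are images of the vectors $z_i-z_0$ under an orthogonal projection, so they lie within $2r(N,0)$ of a subspace of dimension below $N$.

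Hence their Gram matrix has determinant at least $\rho_j^{4N}$. Its top $N$ eigenvalues sum to at most $2N\rho_{j-1}^2$, and the others sum to at most $8Nr(N,0)^2$. The AM--GM inequality gives
\[
\rho_j^2\le4\rho_{j-1}r(N,0)\le\frac{48\Gamma^2}{\sqrt2N}\le\frac{144\Gamma^2}{4N}.
\]

\emph{Masses.} Suppose that $p_j<1$, which forces $j<J$. A record with $j(x)=j$ lies in $\{x:\dist(x,F_{j+1})>\rho_{j+1}\}$. This set contains no record of $\Dh_1$, and it is determined by a tuple of $b=2^{j+1}+2$ such records. Note that $b\le2^{j+2}\le m/4$. By a union bound over tuples, its $\nu$-mass exceeds $p_j/R$ with probability at most
\[
m^b\exp(-mp_j/(4R))\le\exp(4\cdot2^jL-8\cdot2^jL)\le e^{-4L}.
\]
So, except with probability $t^{-2}$, we have $\mu\{x:j(x)=j\}\le p_j$ for all $j$.

\emph{Error.} Condition on such a $\Dh_1$. Since $s\ge t$, the estimate of $f_j(\Dt)$ has mean squared error $O(L2^j\rho_{j-1}^2/s^2)=O(L\Psi^2)$. By Lemma~\ref{lem:mix}, applied to $\Dh_2$, and Lemma~\ref{lem:proj}, the estimate of $w_j(\Dt)$ has mean squared error
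\[
O\big(\rho_j^2p_j/t+L\rho_j^2p_j/s\big)=O(L^2\Psi^2).
\]
Thus $z$ has error $O(L^2\Psi)$. Projecting onto $\conv\Dh$ adds at most the best mixture error, which Proposition~\ref{prop:mix} bounds. On the excluded event the final error is at most $2\Gamma$, which adds $O(\Psi^2)$ to the mean square.
\end{proof}

\subsection{Proofs of the lower bounds}

Fix $x_0\in\cX$ and a $\frac12\eps^2$-CDP algorithm with error at most $\alpha$ on all of $\mathcal P_\infty(R)$. The first lemma removes the public data from the problem.

\begin{lemma}[Hidden groups]\label{lem:hide}
Let $y_1,\dots,y_B$ be independent random records with $y_i\in S_i\subseteq\cX$. Let $1/n\le p\le1/2$ and $Bp\le1$. Suppose that (a) $|S_i|\le R$ for all $i$, or (b) $mp\le R$. Then there are a set $\mathcal I\subseteq[B]$ with $|\mathcal I|\ge B/128$, weights $p_i\in[p/2,16p]$, and a randomized function $\Wh$ of $(y_i)_{i\in\mathcal I}$ such that
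\[
\E\Big|\Wh-\sum_{i\in\mathcal I}p_iy_i\Big|^2\le128\alpha^2.
\]
Moreover, changing one $y_i$ changes the law of $\Wh$ by at most $128(sp)^2$ in KL divergence.
\end{lemma}
\begin{proof}
Let $\mu$ put mass $p$ on each $y_i$ and the rest on $x_0$. In case (a), let $\nu$ spread mass $p$ uniformly over each $S_i$ and put the rest on $x_0$. In case (b), let $\nu$ put mass $p/R$ on each $y_i$ and the rest on $x_0$. In both cases $\mu\le R\nu$.

Generate each record by first drawing its label in $\{0,\dots,B\}$, independently of the $y_i$. Let $n_i$ count the private labels equal to $i$. Call $i\in[B]$ \emph{good} if $np/2\le n_i\le16np$ and, in case (b), no public label equals $i$. Since $np\ge1$, the Paley--Zygmund and Markov inequalities give the first event probability at least $1/8-1/16$. The second is independent of it and has probability $(1-p/R)^m\ge1/4$. So each $i$ is good with probability at least $1/64$. It follows that at least $B/128$ indices are good with probability at least $1/128$.

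We can therefore fix the labels, and in case (a) the whole public dataset, so that the good set $\mathcal I$ is this large and the conditional mean squared error is at most $128\alpha^2$. Fix the $y_i$ outside $\mathcal I$ without increasing this error. The public dataset is now constant. The true answer is a constant plus $\sum_{i\in\mathcal I}p_iy_i$, where $p_i=n_i/n$. Let $\Wh$ be the output minus that constant. Group privacy gives the divergence bound $\frac12\eps^2(16np)^2$.
\end{proof}

For an integer $B$ with $r(B,0)>0$, choose $x_1,\dots,x_B\in\cX$ to maximize the volume spanned by the vectors $d_i=x_i-x_0$. Then each $d_i$ is as far from the span of the others as any vector $x-x_0$. Hence
\begin{equation}\label{eq:vol}
\dist\big(d_i,\operatorname{span}\{d_j:j\ne i\}\big)\ge r(B,0).
\end{equation}
The \emph{binary instance} takes $y_i=x_0+\xi_id_i$ with independent fair bits $\xi_i$.

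\begin{lemma}[Reconstruction]\label{lem:rec}
If $R\ge2$ or $m\le s$, then $\alpha\ge c\sqrt B\,r(B,0)/s$ for every integer $1\le B\le s$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:hide} to the binary instance with $p=1/s$. Case (a) holds if $R\ge2$, and case (b) holds if $m\le s$. Let $W=\sum_{i\in\mathcal I}p_iy_i$. Let $e_i$ be the Gram--Schmidt basis of the $d_i$, so that $\ip{e_i}{d_i}\ge r(B,0)$. For $i\in\mathcal I$ put $\zeta_i=\xi_i-\E[\xi_i\mid\xi_{-i},\Wh]$. Then $\E[\zeta_i(W-\Wh)]=p_id_i\,\E\zeta_i^2$, and so
\[
\E\Big\langle W-\Wh,\sum_i\zeta_ie_i\Big\rangle\ge\frac{p\,r(B,0)}2\sum_i\E\zeta_i^2.
\]
By Cauchy--Schwarz, $\E|W-\Wh|^2\ge\frac14p^2r(B,0)^2\sum_i\E\zeta_i^2$. Finally, $\E\zeta_i^2$ is at least half the error of the best test for $\xi_i$ given $(\xi_{-i},\Wh)$. It is thus at least $e^{-128}/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rew}(ii)]
Assume $\Psi>0$, and let $B$ attain the maximum in \eqref{eq:psi}. If $m\ge Rs$, then $t=s$ and Lemma~\ref{lem:rec} applies. Otherwise $t=m/R$. Use the binary instance with $p=1/t$ and the distributions of case (b) in the proof of Lemma~\ref{lem:hide}. Given the labels, the output's mean lies in $x_0+\operatorname{span}\{d_j:j\text{ not good}\}$. Let $\Pi$ project onto the orthogonal complement of this span. By \eqref{eq:vol}, the conditional mean squared error is at least
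\[
\E\Big|\sum_{i\text{ good}}\frac{n_i}n\xi_i\Pi d_i\Big|^2\ge\#\{i\text{ good}\}\cdot\frac{r(B,0)^2}{16t^2}.
\]
The expected number of good indices is at least $B/64$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $N$ attain the maximum in \eqref{eq:phi}. Put $h=N^2/s^2\le N$ and $r=r(N,h)$, and assume $r>0$. Let $C_1$ be a large constant. If $N\le C_1s\ell$, then Lemma~\ref{lem:rec} with $B=\min\{N,\lfloor s\rfloor\}$ gives $\alpha\gtrsim\Phi/\sqrt\ell$. So assume that $h>C_1^2\ell^2$. Set
\[
M=\lfloor e^{h/16}\rfloor,\qquad\eta=\log M\in[h/32,h/16].
\]

\emph{Step 1: separated sets of small diameter.}
Let $N_0=\lceil N/4\rceil\le N/2$. By the maximality of $N$, we have $r(N_0,N_0^2/s^2)\le2r$. Take a cover $(V_0,T_0)$ that attains this width. Let $H=V_0^\perp$, and let $\Pi$ project onto $H$. The centers partition $\cX$ into at most $e^{h/4}$ cells, and $\Pi$ maps each cell into a ball of radius $2r$. Call a set of $M$ records from one cell a \emph{cluster}.

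For every subspace $V\subseteq H$ with $\dim V\le N/2$, some cluster is $r/2$-separated modulo $V_0+V$. Indeed, take a maximal subset $Z$ of $\cX$ with this separation. Every record is within $r/2$ of $Z+V_0+V$, and $\dim(V_0+V)<N$. By the definition of $r$, we must have $|Z|>e^h$. So one cell contains at least $e^{3h/4}\ge M$ points of $Z$.

\emph{Step 2: Sudakov's bound survives a perturbation.}
For a cluster $S$ and $u\in H$, let $\|u\|_S=\max_{x,x'\in S}\ip u{x-x'}$. This is a seminorm with $\|u\|_S\le4r|u|$. Let $g$ be standard Gaussian in $H$. We claim that for every measurable $\varphi:H\to H$ with $\E|\varphi(g)-g|^2\le N/8$, some cluster $S$ satisfies
\begin{equation}\label{eq:sud}
\E\|\varphi(g)\|_S\ge2a,\qquad a=c_0r\sqrt\eta/\ell,
\end{equation}
where $c_0\le1$ is an absolute constant.

Write $\varphi=\sum_{i\ge0}\varphi_i$ for the Hermite expansion by degree, and $\varphi_1(g)=(\mathrm{Id}-A)g$. By Bessel's inequality, $\|A\|_F^2\le N/8$. Let $V$ be spanned by the right singular vectors of $\mathrm{Id}-A^{\top}$ with singular value below $1/2$. Each such vector $v$ has $|A^{\top}v|>1/2$, so $\dim V\le N/2$. Also $|(\mathrm{Id}-A^{\top})u|\ge\dist(u,V)/2$ on $H$. Take the cluster $S$ that Step 1 gives for $V$. The points $(\mathrm{Id}-A^{\top})\Pi x$, for $x\in S$, are $r/4$-separated. Sudakov's inequality yields $\E\|\varphi_1(g)\|_S\ge cr\sqrt\eta$.

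We pass from $\varphi_1$ to $\varphi$ by Pisier's argument. For polynomials $P$ of degree at most $d$, Bernstein's inequality gives $|P'(0)|\le2d\max_{[-1/2,1/2]}|P|$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\lambda$ on $[-1/2,1/2]$ of total variation at most $2d$ with $\int\theta^i\,d\lambda=\mathbf 1[i=1]$ for $0\le i\le d$. For $i>d$ these integrals have absolute value at most $d2^{-d}$. The Ornstein--Uhlenbeck operator
\[
(O_\theta\varphi)(g)=\E_{g'}\,\varphi\big(\theta g+\sqrt{1-\theta^2}\,g'\big)
\]
multiplies $\varphi_i$ by $\theta^i$. So $\int O_\theta\varphi\,d\lambda(\theta)$ differs from $\varphi_1$ by at most $d2^{-d}\sqrt N\le d2^{-d}s$ in $L^2$. By Jensen's inequality, $O_\theta$ does not increase $\E\|\cdot\|_S$. Hence
\[
cr\sqrt\eta\le\E\|\varphi_1(g)\|_S\le2d\,\E\|\varphi(g)\|_S+4rd2^{-d}s.
\]
Taking $d=\lceil C\ell\rceil$ proves \eqref{eq:sud}.

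\emph{Step 3: independent records correlated with one Gaussian.}
Let $G$ be standard Gaussian in $H$, and let $B'=\lfloor N/(16\eta)\rfloor\ge1$. We construct independent records $y_1,\dots,y_{B'}$ jointly with $G$, each taking values in a fixed cluster $S_i$.

Suppose that $y_{<i}$ has been constructed. Then $I(G;y_{<i})\le(i-1)\eta$. For each value of $y_{<i}$, apply the transport inequality to the conditional law of $G$. This gives a standard Gaussian $G'$ that is independent of $y_{<i}$ and satisfies
\[
\E|G-G'|^2\le2(i-1)\eta\le N/8.
\]
So Step 2 applies to $\varphi(G')=\E[G\mid G']$ and gives a cluster $S_i$. By \eqref{eq:sud}, there is a fixed sign $\chi_i$ with $\E\max_{x\in S_i}\ip{\chi_i\varphi(G')}x\ge a$. Let $y_i$ be the maximizer, with ties broken in a fixed order. It is a function of $G'$. Hence it is independent of $y_{<i}$, and $\chi_i\E\ip G{y_i}\ge a$.

Keep the indices with the more common sign, and replace $G$ by $-G$ if needed. We obtain independent $y_1,\dots,y_B$ with
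\[
\frac N{64\eta}\le B\le\frac N{16\eta},\qquad\E\ip G{y_i}\ge a\quad\text{for all }i.
\]

\emph{Step 4: hiding the records from the public sample.}
Let $c_1=c_0/2048$ and $p=c_1\sqrt\eta/(s\ell)$. For large $C_1$ we have $np\ge sp\ge1$. Also $Bp\le\sqrt{h/\eta}/16\le1/2$ and $p\le N/(4s^2)$. If $mN\le2s^2R$, then $mp\le R$, which is case (b) of Lemma~\ref{lem:hide}. Otherwise $N\le N^*$ forces $N\le2s\sqrt\kappa$. Then $\kappa\ge h/4\ge2$, so $\eta\le\kappa/4\le\log R$, which is case (a).

\emph{Step 5: counting information.}
Take $\mathcal I$, $p_i$ and $\Wh$ from Lemma~\ref{lem:hide}, with $\Wh$ conditionally independent of $G$ given $y_{\mathcal I}$. Put $b=|\mathcal I|$ and
\[
Y=\sum_{i\in\mathcal I}p_i\Pi(y_i-\E y_i),\qquad\widehat Y=\Pi\Big(\Wh-\sum_{i\in\mathcal I}p_i\E y_i\Big),\qquad\delta^2=\E|Y-\widehat Y|^2\le128\alpha^2.
\]
Step 3 gives $\E\ip GY\ge bpa/2$. Independence and Step 1 give $\E|Y|^2\le b(32pr)^2$. Moreover $I(G;Y-\widehat Y)\le I(G;y_{\mathcal I})\le b\eta$. Since the $y_i$ are independent,
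\[
I(G;\widehat Y)\le I(y_{\mathcal I};\Wh)\le\sum_{i\in\mathcal I}I(y_i;\Wh\mid y_{\mathcal I\setminus\{i\}})\le128\,b(sp)^2.
\]
Apply \eqref{eq:info} to $\widehat Y$ and to $Y-\widehat Y$, and add:
\[
\frac{bpa}2\le16sp\sqrt b\,\big(32pr\sqrt b+\delta\big)+\sqrt{2b\eta}\,\delta\le\frac{bpa}4+2\sqrt{b\eta}\,\delta.
\]
The last inequality uses $sp=c_1\sqrt\eta/\ell$. Since $b\eta\gtrsim N$, we conclude that
\[
\alpha\gtrsim\delta\ge\frac{pa\sqrt b}{8\sqrt\eta}=\frac{c_0c_1r\sqrt{b\eta}}{8s\ell^2}\gtrsim\frac\Phi{\ell^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
One-way functions give stateless signatures that are existentially unforgeable under chosen-message attack \cite{Rom}. Turn the generator into an algorithm for $\cX$ as follows. Draw a key pair, give every input record a fresh uniform $u$ and a signature, run the generator, and map its output to answer vectors. This algorithm is $\frac12\eps^2$-CDP.

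Fix any unsigned input datasets. A valid output record carries the message $(x,u)$ of a public record, carries the message of a private record, or is a forgery. Forgery has negligible probability, uniformly over the inputs, since they can be hardwired into a circuit. Now replace the $i$th signed private record by a fixed dummy. The output is then independent of that record's string $u_i$, so it contains $u_i$ with probability $\beta\le\mathrm{poly}(\tau)2^{-\tau}$. Privacy at order $2$ and Cauchy--Schwarz bound the same probability before the replacement by $\sqrt{e\beta}$. Take a union bound over $i$.

So, except with negligible probability, the output is supported on $\Dh\cup\{x_0\}$. Replace it by $x_0$ when it is not. This changes the error by $o(\Psi)$, because $\diam\cX\le2n\Psi$. Theorem~\ref{thm:rew}(ii) now gives a pair $(\mu,\nu)$ with error $\Omega(\Psi)$. By averaging, the error is this large for some key pair. The signed distributions arise from $\mu$ and $\nu$ by the same randomized map, so their density ratio is still at most $R$.
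\end{proof}

\subsection{Widths of the examples}\label{app:widths}

Let $U$ embed $\mathbb R^d$ isometrically, and let $\Pi_V$ project onto a subspace $V$ with $\|\Pi_VU\|_F^2\le d/2$. For independent uniform $z,z'\in\{\pm1\}^d$, the quantity $\dist(U(z-z'),V)^2$ has mean at least $d$. By Hanson--Wright it is at most $d/2$ with probability at most $2e^{-cd}$. Two independent points fall in the same one of $M$ cells with probability at least $1/M$. Hence approximating the cube $U\{\pm1\}^d/\sqrt d$ within $1/\sqrt8$ requires at least $e^{cd}/2$ translates of $V$.

\emph{Marginals.} Split the attributes into $w$ blocks of size $d'=\lfloor d/w\rfloor$. A parity with one attribute from each block is a signed sum of $2^w$ marginals. So a linear map of norm $O_w(1)$ sends $\cX$ onto the normalized tensors $z_1\otimes\dots\otimes z_w$ of sign vectors. Fixing $z_1,\dots,z_{w-1}$ leaves a cube as above. The average of $\|\Pi_VU\|_F^2$ over these choices is $\dim V/d'^{\,w-1}$. Thus $r(N,h)\asymp_w1$ for $N\le d'^{\,w}/2$ and $h\le cd'$. Also $r(N,h)\le1$ always, and $r(N,h)=0$ if $N>k$ or $h\ge d$. Therefore $\Phi\asymp_w\min\{N^*,d^w,s\sqrt d\}^{1/2}/s$.

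\emph{Regional marginals.} Let $N\le s^2$. The span of the first $\lfloor(N-1)/d\rfloor$ regions gives $r(N,h)\lesssim(1+N/d)^{-1/4}$. Conversely, if $\dim V<N$, one of the first $\lceil2N/d\rceil$ regions has $\|\Pi_VU\|_F^2\le d/2$. So this bound is tight for $h\le cd$. Also $r(N,h)=0$ for $h\ge\log|\cX|$, and $\log|\cX|=O(d)$. With $d=s$ and $N^*\ge s$, we get $\Phi\asymp s^{-3/4}\min\{N^*,s^{3/2}\}^{1/4}$ and $\Psi\asymp t^{-1/2}$.

\end{document}
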